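# A Polyhedron Whose Lion and Man Game Cannot Be Approximated on Finite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lion and Man game with equal top speeds in compact geodesic spaces. By a theorem of Yufereva, the capture radius for a finite time horizon is the limit of the capture radii of any finite metric graphs that converge to the space in the Gromov–Hausdorff sense. We show that for the infinite horizon there may be no such sequence at all. There is a three-dimensional Euclidean polyhedron with capture radius 9 such that all sufficiently close finite metric graphs have capture radius at most $9-\varepsilon_0$, for a fixed $\varepsilon_0>0$. Convergence is restored, in every compact geodesic space, if Man is given a suitable vanishing speed advantage on the graphs. We also prove that the infinite-horizon capture radii of Euclidean polyhedra with algebraic vertices are exactly the nonnegative upper semicomputable numbers.

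## Introduction

In the Lion and Man game a pursuer and an evader move in a metric space with the same top speed. Exact capture depends delicately on the rules [2], so one often asks instead how close Lion can get. In this form the game makes sense in every compact geodesic space, and it is a continuous counterpart of Cops and Robber on graphs [6, 12].

Yufereva [16] proved that, for a fixed time horizon, the capture radius depends continuously on the space. The game can therefore be solved on approximating finite graphs. She noted that the game is usually played without a bound on time, and that no estimates of capture time were known in general spaces. The present paper addresses both points.

Over an infinite time small errors in length accumulate, so an arbitrary sequence of approximating graphs cannot be expected to work. One may still hope that well-chosen graphs always do. They may have arbitrary degrees and real edge lengths, and they may be built after the optimal strategies are known. Our main result is that this freedom does not suffice:

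*There are a three-dimensional Euclidean polyhedron $X$ and a number $\varepsilon_0>0$ such that every finite metric graph within Gromov–Hausdorff distance $\varepsilon_0$ of $X$ has an infinite-horizon capture radius smaller than that of $X$ by at least $\varepsilon_0$.*

The polyhedron projects to a flat torus. To keep the optimal distance, Man must copy Lion's motion in this torus, turned through an angle that is an irrational multiple of $\pi$. On a finite graph the attainable mean velocities form a polygon, and no such rotation preserves a nontrivial polygon.

That the velocities of a periodic graph form a polytope is known; see Fritz [5]. Our use of a Pythagorean rotation of a torus is borrowed from Leary and Minasyan [9]. A polygon can be arbitrarily close to a disc, so these facts alone obstruct nothing. The new ingredient is a space in which an arbitrarily small anisotropy costs Man a fixed distance.

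We also show that a vanishing speed advantage for Man repairs the approximation, and we determine which numbers are capture radii of algebraic polyhedra. As a consequence, the time needed to approach the optimal radius may have no computable bound, even in one fixed polyhedron. Earlier, Reif and Tate [14] proved exponential-time hardness for a pursuit game among polyhedral obstacles. Ibragimov, Khoussainov and Pauly [8] proved that the winner of a general differential game is undecidable. Our classification is analogous to the description of entropies of multidimensional subshifts by Hochman and Meyerovitch [7].

Section 1 fixes the definitions, Section 2 states the theorems, and Section 3 proves them.

## 1 Preliminaries

### 1.1 Lion and Man game

Let $(X,\rho)$ be a compact geodesic space. A *trajectory* is a 1-Lipschitz map $[0,\infty)\to X$. A *strategy* of Lion with initial position $L_0$ assigns to each trajectory $M$ of Man a trajectory $L$ with $L(0)=L_0$. It must be non-anticipative: $L|_{[0,t]}$ depends only on $M|_{[0,t]}$.

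**Definition 1.** For $0<T\le\infty$, the *capture radius* $R_T(X)$ is the infimum of the numbers $\alpha$ such that, from every initial position, Lion has a strategy ensuring
$$\inf_{0\le t\le T}\rho\bigl(L(t),M(t)\bigr)\le\alpha\quad\text{for all }M.$$
We write $R(X)=R_\infty(X)$. For $\delta>0$, we define $R^\delta(X)$ in the same way as $R(X)$, but allow Man all $(1+\delta)$-Lipschitz paths.

### 1.2 Basic notation

- $B(x,\beta)$ is a closed ball.
- A *finite metric graph* is a connected finite graph with positive real edge lengths. The points of its edges belong to the space.
- A *polyhedron* is a connected finite union of simplices in a Euclidean space, with the induced length metric. It is *algebraic* if its vertices have algebraic coordinates. Shortest paths in a polyhedron can be chosen polygonal.
- $\|s\|$ is the distance from $s$ to the nearest integer.
- A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. Some such numbers are not computable.

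We use Tarski's theorem [15]: first-order statements about the ordered field of reals with algebraic parameters are decidable, and they have the same truth value over the real algebraic numbers.

Our examples are given as finite $d$-dimensional complexes of Euclidean simplices with algebraic edge lengths. Every finite $d$-dimensional Euclidean complex has a piecewise linear, length-preserving embedding into $\mathbb R^{3d}$ [10, Corollary 1.3]. For a fixed combinatorial type of subdivision, the existence of such an embedding is a first-order statement. Hence our examples are isometric to algebraic polyhedra.

### 1.3 Distance between metric spaces

The inequality $d_{GH}(X,Y)<\varepsilon$ means that $X$ and $Y$ have isometric copies in a common metric space at Hausdorff distance less than $\varepsilon$. In that case there is a $2\varepsilon$-*isometry* $Y\to X$, that is, a map with $2\varepsilon$-dense image that changes distances by at most $2\varepsilon$. Every compact geodesic space is a limit of finite metric graphs. For these facts see [3, Chapter 7].

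Theorem 1 of [16] gives the following. Let $X$ and $\tilde X$ be compact geodesic spaces, $T<\infty$, $\alpha\in(0,1)$ and $d_{GH}(X,\tilde X)\le\varepsilon<\alpha^2$. Then
$$R_T(\tilde X)<\alpha\quad\Longrightarrow\quad R_T(X)\le\alpha+(20T+8)\sqrt\varepsilon. \tag{1}$$
After rescaling, this shows that $R_T$ is continuous for every finite $T$.

## 2 Results

**Theorem 1.** *There are a three-dimensional algebraic polyhedron $X$ with $R(X)=9$ and a number $\varepsilon_0>0$ such that every finite metric graph $G$ with $d_{GH}(G,X)<\varepsilon_0$ satisfies $R(G)\le 9-\varepsilon_0$.*

Thus the approximation by graphs in [16, Corollary 2] fails for $T=\infty$, however the graphs are chosen.

**Remark 1.** The function $R$ is upper semicontinuous (Lemmas 1 and 2), so in the limit graphs can only underestimate it. Every approximating sequence works when $R(X)=0$, and more generally at the continuity points of $R$. By Baire's theorem, these form a dense $G_\delta$ set among compact geodesic spaces.

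**Remark 2.** The proof gives no numerical value of $\varepsilon_0$. We do not know whether a space with $R(X)>0$ can have $R(G_n)\to0$ for every sequence of finite metric graphs $G_n\to X$.

The obstruction disappears if the speeds on the graph are slightly unequal.

**Theorem 2.** *Let $X$ be a compact geodesic space and let $G_k$ be finite metric graphs with $d_{GH}(G_k,X)<\varepsilon_k$. If $\delta_k>0$, $\delta_k\to0$ and $\varepsilon_k/\delta_k\to0$, then $R^{\delta_k}(G_k)\to R(X)$.*

For example, one may take $\delta_k=\sqrt{\varepsilon_k}$ when $\varepsilon_k\to0$. The next theorem shows that no computational scheme approximates $R$ with a guaranteed error.

**Theorem 3.** *A real number equals $R(X)$ for some algebraic polyhedron $X$ if and only if it is nonnegative and upper semicomputable. The polyhedron can be chosen of dimension at most six.*

**Corollary 1.** *There is an algebraic polyhedron $X$ of dimension at most six for which no computable function $T\colon\mathbb N\to\mathbb N$ satisfies $R_{T(k)}(X)\le R(X)+1/k$ for all $k\ge1$.*

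## 3 Proofs

Subsection 3.1 describes Man's strategies by sets of pairs of positions. Subsections 3.2 and 3.3 construct spaces in which Lion can test Man's position. The theorems are proved in Subsections 3.4–3.6.

### 3.1 Escape sets

**Definition 2.** A nonempty set $S\subset X\times X$ has the *escape property* if, for all $(x,y)\in S$ and $x'\in X$, there is $y'$ such that
$$(x',y')\in S,\qquad \rho(y,y')\le\rho(x,x').$$
An *escape set* is a compact set with this property. Its *level* is $\min_S\rho$.

The escape property passes to the closure, by compactness of $X$. Escape sets generalize the familiar evasion by a fixed-point-free map; compare [1].

For $\beta>0$ we use a metric version of the recursion of Nowakowski and Winkler [13] (see also [12]):
$$v_0=\rho,\qquad v_{n+1}(x,y)=\min\Bigl\{\rho(x,y),\ \min_{x'\in B(x,\beta)}\ \max_{y'\in B(y,\beta)}v_n(x',y')\Bigr\}.$$
Put $V_X(n,\beta)=\max v_n$. In a geodesic space, the Hausdorff distance between two balls of equal radius is at most the distance between their centres. By induction, $v_n$ is 1-Lipschitz in each variable and $v_{n+1}\le v_n$.

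**Lemma 1.** *We have*
$$V_X(n,\beta)-\beta\le R_{n\beta}(X)\le V_X(n,\beta). \tag{2}$$
*Moreover, $R(X)$ equals the infimum of $V_X(n,\beta)$ over $n\ge1$ and rational $\beta>0$. It also equals the largest level of an escape set.*

*Proof.* At time $k\beta$, let Lion head for a point $x'$ that attains the minimum in the definition of $v_{n-k}$. Then the distance at one of the times $0,\beta,\dots,n\beta$ is at most $V_X(n,\beta)$. This is the right inequality in (2).

For the left inequality, take $(x_0,y_0)$ maximizing $v_n$, and any strategy of Lion from $x_0$. Man waits at $y_0$ during $[0,\beta]$. His motion up to time $k\beta$ determines $x_k=L(k\beta)$. He chooses $y_k\in B(y_{k-1},\beta)$ with $v_{n-k}(x_k,y_k)\ge V_X(n,\beta)$ and moves there during $[k\beta,(k+1)\beta]$. On this interval the distance is at least $\rho(x_k,y_k)-\beta$, which proves (2).

The same construction, with all pairs $(x_k,y_k)$ in an escape set and $\beta$ arbitrarily small, shows that every level is at most $R(X)$.

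Let $\kappa=\inf V_X(n,\beta)$, so that $R(X)\le\kappa$ by (2). For rational $\beta$, the set $S_\beta=\bigcap_n\{v_n\ge\kappa\}$ is nonempty and compact. If $(x,y)\in S_\beta$ and $x'\in B(x,\beta)$, compactness gives $y'\in B(y,\beta)$ with $(x',y')\in S_\beta$. Iterating along a geodesic, we can answer any $x'$ by a point $y'$ with $\rho(y,y')\le\rho(x,x')+\beta$. A Hausdorff limit of the sets $S_\beta$ as $\beta\to0$ is therefore an escape set of level at least $\kappa$. ∎

A *play* in an escape set $S$ is a pair $(L,M)$ of 1-Lipschitz paths with $(L(t),M(t))\in S$ at all times.

**Lemma 2.**

1. *Let $S$ be an escape set. Every point of $X$ is the first coordinate of a pair in $S$. If $L$ is 1-Lipschitz and $(L(0),y)\in S$, then there is a play $(L,M)$ with $M(0)=y$.*
2. *Let $f_n\colon X_n\to X$ be $\varepsilon_n$-isometries with $\varepsilon_n\to0$, and let $S_n$ be escape sets in $X_n$. Along a subsequence, the sets $(f_n\times f_n)(S_n)$ converge in the Hausdorff sense to an escape set, whose level is the limit of the levels.*

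*Proof.* The first assertion of Item 1 is immediate. For the second, answer Lion at the times $k2^{-j}$, join the answers by geodesics, and apply the Arzelà–Ascoli theorem as $j\to\infty$.

For Item 2, choose a convergent subsequence with compact limit $S$. Given $(x,y)\in S$ and $x'\in X$, approximate them by images of $(x_n,y_n)\in S_n$ and $x_n'\in X_n$. Let $y_n'$ be the answers in $X_n$. Any limit point of $f_n(y_n')$ is an answer in $X$. The levels converge because the distortions tend to zero. ∎

### 3.2 The base graph

Fix a finite set $C$ of *letters*. Let $H$ be the complete bipartite graph with classes $\{u,u'\}$ and $C\cup\{o,o'\}$.

We first define an auxiliary graph $\mathcal F$. Start with a long even cycle $Z$. For each vertex $a$ of $H$, add four vertices $t_a,r_a,s_a,s_a'$ and the edges $t_ar_a$, $r_as_a$, $r_as_a'$. Join each of $s_a,s_a'$ to two vertices of $Z$. Choose all these vertices of $Z$ at mutual distances at least 3 along $Z$. Choose their parities so that $\mathcal F$ is bipartite, with $t_a$ and $t_b$ in opposite classes exactly when $ab$ is an edge of $H$.

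The graph $\mathcal F$ has no 4-cycles, its degrees are at most 3, and each class contains at least 24 vertices of $Z$. We call adjacent vertices of $\mathcal F$ *remote* and write $v\sim m$. Define sets of *replies* by
$$F(t_a)=\{r_a\},\qquad F(r_a)=\{s_a,s_a'\}.$$
For any other vertex $v$, let $F(v)$ consist of its two $\mathcal F$-neighbours on $Z$.

The *base graph* $\Gamma$ has the same vertices as $\mathcal F$. Two vertices are joined in $\Gamma$, by an edge of length 3, if they lie in opposite classes and are not remote. Any two vertices of one class have a common $\Gamma$-neighbour in $Z$. Hence distinct vertices of one class are at distance 6, and remote vertices are at distance 9. From now on, edges and adjacency refer to $\Gamma$.

Call a pair $(z,z')$ of points of $\Gamma$ *matched* if there are edges $vv'$ and $mm'$, with $m\in F(v)$ and $m'\in F(v')$, such that $z$ and $z'$ lie on them at equal distances from $v$ and $m$, respectively.

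**Lemma 3.**

1. *If $m\in F(v)$ and $vv'$ is an edge, then $m$ is adjacent to some $m'\in F(v')$.*
2. *Matched points are at distance 9.*
3. *In a matched pair, $z'$ is never interior to an edge $t_at_b$. It is interior to $r_ar_b$ only if $z$ is interior to $t_at_b$.*

*Proof.* 1. The vertices $v'$ and $m$ lie in one class. They are distinct, since only $m$ is remote from $v$. If $F(v')$ has two elements, they cannot both be remote from $m$, because $\mathcal F$ has no 4-cycles. Otherwise $v'=t_a$, and we must exclude $r_a\sim m$. That relation would give $m\in\{s_a,s_a'\}$, hence $v=r_a\sim v'$, a contradiction.

2. We have $d_\Gamma(v,m)=d_\Gamma(v',m')=9$ and $d_\Gamma(v',m)=d_\Gamma(v,m')=6$. If $h=d_\Gamma(v,z)$, the four routes through the endpoints have lengths $9+2h$, $15-2h$, $9$ and $9$.

3. No $t_a$ is a reply, and $r_a$ is a reply only to $t_a$. ∎

By Item 1, if the first point of a matched pair follows a path with finitely many turns, the second point can stay matched with it while moving at the same speed.

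### 3.3 Arenas and laps

Let $\mathbb T=\mathbb R^k/\mathbb Z^k$ with $k\le5$. Its diameter is less than $6/5$. Fix a finite nonempty set of *labels*. Call $t_ut_c$ and $r_ur_c$, for $c\in C$, the *test edges*. An *arena* is the length space obtained as follows.

- Over each vertex $r_a$, take one copy of $\mathbb T$ for each label. Over every other vertex take a single copy.
- Over each non-test edge, join every two tori over its ends by a cylinder $\mathbb T\times[0,3]$, attached by the identity maps. The exception is that over an edge $r_ar_b$ only tori with equal labels are joined.
- Over $t_ut_c$, attach a band $K_c\times[0,3]$ by the inclusions. Here $K_c\subset\mathbb T$ is a nonempty closed polyhedral set.
- Over $r_ur_c$, attach a band $P_c(A,A')\times[0,3]$ for each pair of labels $A,A'$. The point $(\xi,0)$ is glued to $\xi$ in the torus over $r_u$ with label $A$. The point $(\xi,3)$ is glued to $\xi+g_c$ in the torus over $r_c$ with label $A'$. Here $g_c\in\mathbb T$ is fixed, and the sets $P_c(A,A')$ are closed and polyhedral, not all empty for any given $c$.

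Cylinders and bands carry the Euclidean product metric. The projection $\pi$ of the arena to $\Gamma$ is 1-Lipschitz. We write $\xi$ for the torus coordinate and call the segments $\{\xi\}\times[0,3]$ *horizontal*.

In the rest of this subsection, $S$ is an escape set of level at least 9 in an arena.

**Lemma 4.** *Let $(p,q)\in S$, and suppose that $\pi p$ is a vertex $v$ carrying a single torus. Then $\pi q$ is within $6/5$ of a vertex remote from $v$. If $v=t_o$, this vertex is $r_o$, and*
$$\rho(p,q)^2\le\bigl(9-d_\Gamma(\pi q,r_o)\bigr)^2+|\xi(p)-\xi(q)|^2. \tag{3}$$

*Proof.* The point $q$ lies on a horizontal segment over an edge $mm'$, where $m'$ is in the class of $v$. Put $h=d_\Gamma(\pi q,m)$. From $q$, go horizontally to the end over $m'$. Continue through two cylinders, by way of a vertex of $Z$, to the torus of $p$, and then inside this torus to $p$. This gives $9\le 9-h+6/5$, so $h\le6/5$.

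If $m$ were not remote from $v$, a band or cylinder would join the torus at the other end of the segment to the torus of $p$. Then $\rho(p,q)\le h+3+12/5<9$, which is impossible.

No edge at $r_o$ is a test edge. So when $v=t_o$, the first route lies in a chain of cylinders of total length $9-h$, glued by identity maps. Straightening it gives (3). ∎

For $(p,q)\in S$ with $\pi p=t_o$, define the *lag*
$$\lambda(p,q)=\begin{cases}-d_\Gamma(\pi q,r_o)&\text{if }\pi q\text{ lies on the edge }r_or_u,\\ \phantom{-}d_\Gamma(\pi q,r_o)&\text{otherwise.}\end{cases}$$
It is a continuous function on the compact set of such pairs.

Consider a play in which Lion visits successively adjacent vertices $w_0,\dots,w_n$, each carrying a single torus. Suppose that consecutive visits are at most 6 time units apart, and that the play ends at the last visit. Lift $\pi M$ to the universal covering tree of $\Gamma$. By Lemma 4, at the $j$th visit the lift is within $6/5$ of a vertex $m_j$ that lies over a vertex remote from $w_j$. The vertices $m_j$ and $m_{j+1}$ lie over opposite classes and are less than 9 apart, so they are adjacent.

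Suppose further that $m_0,\dots,m_n$ has no backtracking, and that $w_{n-1}=t_{u'}$ and $w_n=t_o$. Let $m_{n+1}$ be the neighbour of $m_n$ over $r_u$, and let $b(t)$ be the distance from the lift to $m_{n+1}$. The final value of $b$ is 3 plus the final lag. Define Man's *waste* by
$$\omega_M=\int\bigl(1+b'(t)\bigr)\,dt\ \ge0.$$
If $\omega_M=0$, then Man moves towards $m_{n+1}$ at unit speed along horizontal segments.

A *lap* with letter $c$ is a passage of Lion along $t_o,t_u,t_c,t_{u'},t_o$, taking at most 6 time units per edge.

**Lemma 5.** *Suppose that a play consists of $N$ laps and lasts $12N+\omega_L$. If its initial and final lags are $\lambda_0$ and $\lambda_1$, then*
$$\lambda_1=\lambda_0+\omega_M-\omega_L. \tag{4}$$
*During each lap with letter $c$, Man crosses a band over $r_ur_c$.*

*Proof.* The vertices $m_j$ lie over $r_o,r_u,r_c,r_{u'},r_o,\dots$, so there is no backtracking. The function $b$ changes from $12N+3+\lambda_0$ to $3+\lambda_1$, which gives (4). In the tree, the lifted test edge separates Man's positions at the beginning and at the end of the lap. ∎

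### 3.4 Proof of Theorem 1

Take $\mathbb T=\mathbb C/\mathbb Z[i]$ and a single label. The letters are ten subsets of $\mathbb T$: nine closed squares of side $1/3$ that tile it, and the set $\{0\}$. Put
$$K_c=\{\xi:(2+i)\xi\in c\},\qquad P_c=\{\xi:(2-i)\xi\in c\},\qquad g_c=0.$$
The resulting arena $X$ is a three-dimensional subcomplex of $\Gamma\times\mathbb T$, and $\xi\colon X\to\mathbb T$ is 1-Lipschitz. Define
$$\varphi(p,q)=(2-i)\xi(q)-(2+i)\xi(p)\in\mathbb T.$$
Let $D$ be the square $[-\frac13,\frac13]^2$, viewed in $\mathbb C$ or in $\mathbb T$.

**Man's strategy.** Consider the pairs $(p,q)$ with matched projections and $\varphi(p,q)=0$. When $p$ moves along a polygonal shortest path, keep the projections matched and let $\xi(q)$ be the continuous solution of $\varphi=0$. Since $|2+i|=|2-i|$, the point $q$ has the same speed as $p$.

The point $q$ stays in $X$ by Item 3 of Lemma 3. Indeed, when it is over the interior of $r_ur_c$, the point $p$ is over the interior of $t_ut_c$, so $(2-i)\xi(q)=(2+i)\xi(p)\in c$.

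These pairs thus have the escape property, and their distances are at least 9. Hence $R(X)\ge9$.

**Man cannot afford a lag.** Let $S$ be any escape set of level at least 9, and let $\Lambda$ be the maximal lag in $S$. We show that $\Lambda=0$ and that the level is exactly 9.

Start from a pair with lag $\Lambda$. By (4), every sequence of laps from such a pair has $\omega_M\le\omega_L$.

First let Lion run one horizontal lap at unit speed, with a square $c$ containing $(2+i)\xi(p)$. Then $\omega_M=0$, so Man's coordinate is constant and lies in $P_c$. After this lap the lag is still $\Lambda$, and $\varphi\in D$. Since $2+i$ and $2-i$ are coprime in $\mathbb Z[i]$, the players' coordinates have lifts $\zeta_L,\zeta_M\in\mathbb C$ with
$$\tilde\varphi:=(2-i)\zeta_M-(2+i)\zeta_L\in D.$$
Continue these lifts along the play, and let $\zeta$ be the present value of $\zeta_L$.

Now let Lion run $N$ laps at unit speed. On the first edge of each lap he changes $\zeta_L$ uniformly by $-\zeta/N$. On the other edges he moves horizontally, using a square that contains his current value of $(2+i)\xi$. He arrives at $\zeta_L=0$ and runs one more horizontal lap, with the letter $\{0\}$. Then
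$$\omega_M\le\omega_L=N\Bigl(\sqrt{9+|\zeta|^2/N^2}-3\Bigr)=O(1/N).$$
Almost everywhere we have $|\zeta_M'|^2\le1-(b')^2\le2(1+b')$. By the Cauchy–Schwarz inequality, $\zeta_M$ varies by $O(N^{-1/2})$ during each lap.

In each lap both players cross their test edges. Therefore $\varphi$ stays within $o(1)$ of $D$ throughout, as $N\to\infty$. Distinct lattice translates of $D$ are at least $1/3$ apart, so the continuous lift $\tilde\varphi$ also stays within $o(1)$ of $D$.

In the last lap $\varphi=o(1)$. Hence $\tilde\varphi=o(1)$, and so $\zeta_M=o(1)$. The final lag is $\Lambda+o(1)$ by (4). Now (3) shows that the level of $S$ is at most $9-|\Lambda|$. This proves both claims. In particular, $R(X)=9$.

**Man must follow the rotation.** We claim that, for such a set $S$,
$$\varphi(p,q)\in D\quad\text{for all }(p,q)\in S. \tag{5}$$

Let $p$ and $q$ lie on horizontal segments over edges $vv'$ and $mm'$, where $m$ is in the class of $v'$. Put $h=d_\Gamma(v,\pi p)$ and $h'=d_\Gamma(m,\pi q)$. Reversing both edges if necessary, we may assume that $h'\le h$.

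Choose $a\in\{o,u,o',u'\}$ so that $t_a$ is in the class of $v'$ and $r_a\not\sim v'$. This is possible because there are two candidates, and a vertex is remote from at most one $r_a$. Choose $z\in Z$ in the other class, remote from none of $v',t_a,m$.

Lion moves horizontally at unit speed to $w_0=v'$, then to $w_1=z$, and then to $w_2=t_a$. He follows the oriented cycle $t_o,t_u,t_{o'},t_{u'}$ until he is at $t_o$. Finally, he runs a lap with a square $c$ containing $(2+i)\xi(p)$. Let $w_n$ be his last vertex, so that the play lasts $3-h+3n$.

Consider Man's vertices $m_0,\dots,m_n$ in the tree, and the lift $\tilde m$ of $m$ at an end of his initial edge. The vertex $m_0$ lies over the class of $m'$ and is within $3-h+6/5<6$ of his initial position. So it is adjacent to $\tilde m$. The walk $\tilde m,m_0,m_1,\dots,m_n$ has no backtracking, for the following reasons:

- $m_1\ne\tilde m$, because $z\not\sim m$;
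- $m_2\ne m_0$, because $r_a\not\sim v'$;
- $m_3\ne m_1$, because $m_3$ lies over some $r_b$ and no $r_b$ is remote from $z$;
- from $m_2$ on, the walk copies Lion's walk in $H$.

Hence the initial value of $b$ is at least $3-h'+3(n+1)\ge3-h+3(n+1)$. Its final value is at most $3+\Lambda=3$. Thus $b$ decreases by at least the duration of the play, and $\omega_M=0$.

So Man keeps the coordinate $\xi(q)$ and crosses the band over $r_ur_c$. Both $(2-i)\xi(q)$ and $(2+i)\xi(p)$ therefore lie in $c$, which proves (5).

**Finite graphs.** Suppose that no $\varepsilon_0$ works. Then there are finite metric graphs $G_n$ with escape sets $S_n$ of level at least $9-o(1)$, and $\varepsilon_n$-isometries $f_n\colon G_n\to X$ with $\varepsilon_n\to0$. By Lemma 2, we may assume that the images of $S_n$ converge to an escape set of level at least 9. This limit satisfies (5).

Subdivide $G_n$ into edges of length at most $\varepsilon_n$. Define a continuous map $\xi_n\colon G_n\to\mathbb T$ as $\xi\circ f_n$ on the vertices, and by shortest segments on the edges. It is within $4\varepsilon_n$ of $\xi\circ f_n$. Hence, for large $n$,
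$$(2-i)\xi_n(y)-(2+i)\xi_n(x)\in[-\tfrac25,\tfrac25]^2\pmod{\mathbb Z[i]}\quad\text{for all }(x,y)\in S_n. \tag{6}$$

The *displacement* of a path in $G_n$ is the increment of a lift to $\mathbb C$ of its image under $\xi_n$. For large $n$, some closed path has displacement 1. To get one, divide a closed geodesic of displacement 1 in a vertex torus of $X$ into ten equal parts. Approximate the division points by images of points of $G_n$, and join consecutive points by shortest paths. Fix an $n$ for which both this and (6) hold.

The *velocity* of an oriented simple cycle of $G_n$ is its displacement divided by its length. The set $\mathcal V$ of these velocities is finite and contains a nonzero number. Let $\Pi$ be the convex hull of $\mathcal V\cup\{0\}$.

Every 1-Lipschitz path of duration $t$ has displacement within a fixed constant of $t\Pi$. Indeed, successively erasing backtracks and simple cycles leaves a path of bounded length, and the erased cycles have total length at most $t$.

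Take $\nu\in\mathcal V$ of maximal modulus. Let Lion run around the corresponding cycle forever at unit speed, and take a play in $S_n$. By (6) and continuity, the displacements $\Delta_L,\Delta_M$ of the players up to time $t$ satisfy
$$(2-i)\Delta_M-(2+i)\Delta_L=O(1).$$
Dividing by $t$ and letting $t\to\infty$, we obtain
$$\mu\nu\in\Pi,\qquad\text{where }\ \mu=\frac{2+i}{2-i}=\frac{3+4i}{5}.$$

Since $|\mu\nu|=|\nu|$ and a disc is strictly convex, $\mu\nu$ itself belongs to $\mathcal V$. Thus multiplication by $\mu$ preserves the finite set of velocities of maximal modulus, and $\mu$ is a root of unity. But the only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$. This contradiction proves the theorem. ∎

### 3.5 Proof of Theorem 2

**The lower estimate.** Place $X$ and a graph $G$ in a common space at Hausdorff distance less than $\varepsilon$. Put $\beta=4\varepsilon/\delta$, and take an escape set $S$ in $X$ of level $R(X)$.

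Man plays in $G$ with a delay, as in Lemma 1. At time $j\beta$ he picks $x_j\in X$ within $\varepsilon$ of Lion. He takes an answer $y_j$ with $(x_j,y_j)\in S$ and
$$\rho(y_{j-1},y_j)\le\rho(x_{j-1},x_j)\le\beta+2\varepsilon.$$
During the next step he moves to a point of $G$ within $\varepsilon$ of $y_j$. Consecutive targets are at most $\beta+4\varepsilon=(1+\delta)\beta$ apart, so this motion is admissible. It gives
$$R^\delta(G)\ge R(X)-2\varepsilon-(1+\delta)\beta=R(X)-6\varepsilon-4\varepsilon/\delta.$$
Therefore $\liminf R^{\delta_k}(G_k)\ge R(X)$.

**The upper estimate.** In the recursion for $v_n$ on $G$, enlarge Man's balls to radius $(1+\delta)\beta$. By the Lipschitz property, this increases $v_n$ by at most $n\delta\beta$. The strategy from Lemma 1 and inequality (2) give
$$R^\delta(G)\le V_G(n,\beta)+n\delta\beta\le R_{n\beta}(G)+\beta+n\delta\beta.$$
By (1), it follows that $\limsup R^{\delta_k}(G_k)\le R_{n\beta}(X)+\beta$ for all $n$ and $\beta$. Fix $T=n\beta$ and let $n\to\infty$, then let $T\to\infty$. Lemma 1 gives $\inf_{T<\infty}R_T(X)=R(X)$, which completes the proof. ∎

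### 3.6 Proof of Theorem 3 and Corollary 1

**Upper semicomputability.** Let $X$ be an algebraic polyhedron. A shortest path can be chosen with at most as many straight segments as $X$ has simplices. By Tarski's theorem, distances between algebraic points can be computed and compared with rationals.

Subdivision gives a computable finite $\varepsilon$-net $Y$. For $x\in Y$, the set $Y\cap B(x,\beta+\varepsilon)$ is within Hausdorff distance $\varepsilon$ of $B(x,\beta)$. Running the recursion on $Y$ with these sets therefore gives $V_X(n,\beta)$ with error $O(n\varepsilon)$. Thus $V_X(n,\beta)$ is computable, uniformly in $n$ and rational $\beta$. By Lemma 1, $R(X)$ is upper semicomputable.

For the converse, a point has capture radius 0. By rational rescaling, it is enough to realize $\sqrt{81+\gamma^2}$ for each upper semicomputable $\gamma\in[0,1/4]$.

**A counter machine.** Put $\theta=\sqrt2$. The set
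$$W=\{n\ge1:\|n\theta\|>\gamma\}$$
is computably enumerable. We use nondeterministic machines with three counters. Each instruction changes the state and does one of three things: it increments a counter, decrements a positive counter, or checks that a counter is zero.

There is such a machine, with state set $\Sigma$ and distinct states $\sigma_0,\sigma_f$, that has the following property. Starting in $\sigma_0$ with zero counters, it can reach $\sigma_f$ with first counter $n$ exactly when $n\in W$. It first guesses $n$ in the first counter while building $2^n$ in the second. It then runs, on the last two counters, a machine that halts on $(2^n,0)$ exactly when $n\in W$ [11, Chapter 14].

We imitate the counters on points $x\in(\mathbb R/\mathbb Z)^4$. Call $x$ *initial* if $\|x_j\|<\|x_4\|$ for $j=1,2,3$. An instruction on counter $j$ acts as follows.

| Instruction | Adds to $x$ | Enabled when |
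|---|---|---|
| increment | $\theta e_j$ | $\lVert x_j+\theta\rVert>\lVert x_4\rVert$ |
| decrement | $-\theta e_j$ | $\lVert x_j\rVert>\lVert x_4\rVert$ |
| zero check | $0$ | $\lVert x_j\rVert<\lVert x_4\rVert$ |

Let $A(x)$ be the set of states $\sigma$ such that $(\sigma,x)$ can be reached by enabled instructions from $(\sigma_0,x^0)$, for some initial $x^0$.

Every such sequence of instructions is a genuine run of the machine. Indeed, by induction, $x_j=x_j^0+n_j\theta$, where $n_j\ge0$ is the true counter value and $\|x_j^0+l\theta\|>\|x_4\|$ for $1\le l\le n_j$. So a decrement is enabled only if $n_j>0$, and a zero check only if $n_j=0$. In particular,
$$\sigma_f\in A(x)\quad\Longrightarrow\quad\gamma<\|n_1\theta\|\le\|x_1\|+\|x_4\|. \tag{7}$$

**The arena.** Take $\mathbb T=(\mathbb R/\mathbb Z)^5$ with coordinates $\xi=(x,y)$. The labels are the subsets of $\Sigma$, and the letters are $0,\pm\theta e_1,\dots,\pm\theta e_4$. Put $g_c=(c,0)$ and $K_c=\{y=0\}$. Let $P_c(A,A')$ consist of the points $(x,y)$ that satisfy the following conditions, where $x'=x+c$:

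- (a) if $x'$ is initial, then $\sigma_0\in A'$;
- (b) if an instruction from a state in $A$ is enabled at $x$ and adds $c$, then its target state is in $A'$;
- (c) if $\sigma_f\in A'$, then $\|y\|\le\|x_1'\|+\|x_4'\|$.

Being initial and being enabled are open conditions, so these sets are closed and polyhedral. Also $P_c(\emptyset,\{\sigma_0\})=\mathbb T$. We obtain a six-dimensional arena $X$ with algebraic data. The map $(\pi,y)$ from $X$ to the Euclidean product $\Gamma\times\mathbb R/\mathbb Z$ is 1-Lipschitz.

**Man's strategy.** Call a point of a vertex torus *good* if the torus is unlabelled or has the label $A(x)$. Also call good the points of a horizontal segment whose ends are good. By the definition of $A(x)$ and by (7),
$$(x,\gamma)\in P_c\bigl(A(x),A(x+c)\bigr)\quad\text{for all }x\text{ and }c. \tag{8}$$

Consider the pairs $(p,q)$ with matched projections, with $q$ good, and with $y(q)=y(p)+\gamma$. When $p$ moves, Man keeps the projections matched and copies the change of $y$. He keeps $x$ constant, apart from the gluing translations, and always chooses the cylinder or band that leads to a good point.

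By Lemma 3, he crosses a test edge only when Lion is over some $t_ut_c$. At such times $y(p)=0$ and $y(q)=\gamma$, so (8) supplies the required band in either direction. His speed is at most Lion's. These pairs therefore have the escape property, and $R(X)\ge\sqrt{81+\gamma^2}$.

**Estimates.** Let $S$ be an escape set of level at least 9. Among its pairs in which Lion is over $t_o$ at $\xi=0$, choose one with maximal lag. Let Lion run any sequence of horizontal laps at unit speed from this pair. By (4), $\omega_M=0$.

Consequently, Man's coordinate $y$ is constant, and a lap with letter $c$ adds $c$ to his coordinate $x$. His label does not change between consecutive test edges. At each test edge, conditions (a)–(c) hold.

Fix $\eta>0$ and choose $n\ge1$ with $\gamma<\|n\theta\|<\gamma+\eta$. Then $n\in W$. Take a run that reaches $\sigma_f$ with first counter $n$, and let $N$ bound its counters. Let $U$ be the nonempty open set of initial points with
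$$\|x_4\|<\min\Bigl\{\eta,\ \tfrac12\min_{1\le l\le N}\|l\theta\|\Bigr\}.$$
From any point of $U$, all instructions of this run are enabled in turn.

Since $\theta$ is irrational, Lion can use one or more laps to bring Man's coordinate $x$ to a point $x^0\in U$. By (a), Man's label now contains $\sigma_0$. Next Lion runs the laps that correspond to the instructions of the run. By (b), the labels contain its successive states, ending with $\sigma_f$. By (c),
$$\|y\|\le\|x_1^0+n\theta\|+\|x_4^0\|<\gamma+3\eta.$$
Finally, Lion uses the opposite letters to return Man's coordinate to $x^0$, which satisfies $|x^0|<2\eta$. Inequality (3) gives
$$\rho(p,q)^2\le81+(\gamma+3\eta)^2+4\eta^2.$$
Letting $\eta\to0$ and applying Lemma 1, we get $R(X)=\sqrt{81+\gamma^2}$. This proves Theorem 3.

For Corollary 1, take $X$ with noncomputable $R(X)$. If a computable function $T$ had the stated property, then (2) would give
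$$R(X)\le V_X\bigl(kT(k),1/k\bigr)\le R(X)+2/k.$$
The middle term is computable uniformly in $k$. So $R(X)$ would be computable, a contradiction. ∎

## References

1. Barmak, J.A.: Lion and man in non-metric spaces. arXiv:1703.01480
2. Bollobás, B., Leader, I., Walters, M.: Lion and man—can both win? Israel J. Math. 189 (2012)
3. Burago, D., Burago, Yu., Ivanov, S.: A Course in Metric Geometry. American Mathematical Society (2001)
4. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999). Chapter I.7 gives the background on Euclidean complexes used here.
5. Fritz, T.: Velocity polytopes of periodic graphs and a no-go theorem for digital physics. Discrete Math. 313 (2013)
6. Georgakopoulos, A.: Compact metric spaces with infinite cop number. arXiv:2309.03757
7. Hochman, M., Meyerovitch, T.: A characterization of the entropies of multidimensional shifts of finite type. Ann. of Math. 171 (2010)
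8. Ibragimov, G., Khoussainov, B., Pauly, A.: Computability aspects of differential games in Euclidian spaces. arXiv:1903.00688
9. Leary, I.J., Minasyan, A.: Commensurating HNN extensions: nonpositive curvature and biautomaticity. Geom. Topol. 25 (2021)
10. Minemyer, B.: Isometric embeddings of polyhedra into Euclidean space. arXiv:1211.0586
11. Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
12. Mohar, B.: The game of Cops and Robber on geodesic spaces. arXiv:2205.11633
13. Nowakowski, R., Winkler, P.: Vertex-to-vertex pursuit in a graph. Discrete Math. 43 (1983)
14. Reif, J.H., Tate, S.R.: Continuous alternation: the complexity of pursuit in continuous domains. Algorithmica 10 (1993)
15. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press (1951)
16. Yufereva, O.: Approximate capture in Gromov–Hausdorff closed spaces. arXiv:1806.03667
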